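# Koopman Structure Cannot Always Be Learned in Finite Time: Undecidability of Exact Finite-dimensional Liftings of Polynomial Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the structure of an exact Koopman model can be found in finite time. Structure here means a finite library of observables that evolves linearly and determines the state, possibly through a nonlinear decoder. A family of polynomial vector fields is constructed, with fixed state dimension, bounded degree and one integer parameter $c$, for which three statements are equivalent: a fixed universal machine halts on $c$; a one-to-one polynomial lifting exists on the whole state space; and a one-to-one continuous lifting exists on some neighborhood of the origin. Moreover, every such lifting has more observables than the machine takes steps. Therefore, the existence of an exact one-to-one lifting is undecidable, and its least dimension has no computable bound. This holds for unforced, linear and bilinear models, and for every class of observables between the polynomials and the continuous functions. A second family gives the same conclusions for linear models with a smooth decoder, although all of its members have exact bilinear models of one fixed dimension. In both families the origin is a degenerate equilibrium. Approximate models, and libraries that are required to span the state coordinates, are not covered. Finally, two examples illustrate the construction.

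## 1. Introduction

Koopman methods replace a nonlinear system by the linear dynamics of a library of observables. Once the library is fixed, the model matrices are obtained by regression (Williams et al., 2015) and can be used in linear control design (Korda and Mezić, 2018). The hard part is the library. Exact ones are known for special systems (Brunton et al., 2016; Belabbas and Chen, 2023). In other cases they are sought by training (Li et al., 2017) or by pruning a dictionary (Haseli and Cortés, 2022).

Mazouchi, Nageshrao and Modares (2021) proposed to learn the library and the matrices jointly. Their base learner is designed to identify the matrices of a given library in finite time. Their meta-learner searches a finite dictionary for a small library with a small error. The dictionary is supplied by the user, and in their first example the monomial needed for exactness is appended by hand. A complete finite-time identifier would have to do this step as well. It would enlarge the dictionary until an exact library appears, or stop and report that none exists.

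Recent work gives partial criteria for existence. For unforced systems, topological obstructions and characterizations are given by Liu et al. (2025) and Kvalheim and Arathoon (2023). For libraries containing the state, Shang et al. (2026) reduce the discrete-time controlled problem to an unforced one. In the same setting in continuous time, Heeg and Worthmann (2026) show that a controllability condition forces the plant to be affine. Deka (2026) allows nonlinear decoders and asks for conditions that can be checked directly on the vector fields. He gives necessary Lie-bracket conditions, which are also sufficient in the controllable case. Katayama and Susuki (2026) show that a bilinear embedding requires a finite-dimensional Lie algebra. None of these results decides existence in general.

It is shown here that no general procedure exists. Theorem 1 gives polynomial plants that have a global one-to-one polynomial lifting if a machine halts, and no local one-to-one continuous lifting of any dimension otherwise. Theorem 2 treats linear models with a smooth decoder. Its plants satisfy the necessary Lie conditions just mentioned, so no computable strengthening of those conditions characterizes linear embeddability. Theorem 3 draws the consequences for a meta-learner. In particular, the number of observables that it needs has no computable bound, even when the state dimension and the degree of the plant are fixed.

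Polynomial differential equations are known to simulate Turing machines (Graça et al., 2008), and stability of polynomial systems was recently proved undecidable (Korda, 2026; Shevchenko et al., 2026). Those results concern the behavior of trajectories. The trajectories constructed here are available in closed form, and the computation is carried by the observables.

Three older ideas are used:

- Machine configurations are written as monomials, as in Mayr and Meyer (1982).
- Derivatives are expressed through unknowns that depend on prescribed variables. This device comes from the study of Artin approximation (Becker, 1977); see also Denef and Lipshitz (1984) for undecidability of linear differential equations in power series.
- Restrictions on variables are enforced by a derivation of the kind that Roberts (1990) and Daigle and Freudenburg (1999) used for Hilbert's fourteenth problem.

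The main new step is the construction in Section 4.2. It forces every continuous Koopman library to be polynomial along a family of equilibria, and then imposes the machine's equations at a complex point.

Section 2 collects preliminaries and Section 3 states the problems. The results are proved in Section 4. Section 5 gives two examples, and Section 6 concludes.

**Notation.** $\mathbb N=\{0,1,2,\dots\}$, $\mathrm i=\sqrt{-1}$, and $\|\cdot\|$ is the Euclidean norm. Vector fields are identified with derivations, and $L_F$ is differentiation along $F$. Derivations act on vectors componentwise. Degree means total degree.

## 2. Preliminaries

**Definition 1.** A *counter machine* has finitely many counters with values in $\mathbb N$ and finitely many labels, including $\mathrm{start}$ and $\mathrm{halt}$. Each label $q\ne\mathrm{halt}$ carries one of two instructions:

- an *increment*: add one to counter $i(q)$ and go to $q'$;
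- a *test*: if counter $i(q)$ is zero, go to $q'$; otherwise subtract one from it and go to $q''$.

On input $c\in\mathbb N$, the machine begins at $\mathrm{start}$ with $c$ in the first counter and zero in the others.

Every recursively enumerable subset of $\mathbb N$ is the set of inputs on which some counter machine halts (Shepherdson and Sturgis, 1963; Minsky, 1967). Fix a machine $\mathcal M$ for which this set is the halting problem. Let $T(c)\in\mathbb N\cup\{\infty\}$ be its number of steps on input $c$. No computable function bounds all the finite values of $T$, since such a bound would decide halting.

A polynomial derivation $D$ is *triangular* if the variables can be ordered so that $D$ sends each variable to a polynomial in the earlier ones. Every polynomial is then annihilated by a power of $D$. The time-one map $\Gamma$ of its flow is polynomial, and

$$f\circ\Gamma=\sum_{l\ge0}\frac{D^lf}{l!}. \tag{1}$$

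**Lemma 1.** *Suppose that a function on an open box is a polynomial of degree less than $N$ on every line segment in the box. Then it is a polynomial of degree less than $N$.*

**Proof.** Lagrange interpolation in one coordinate after another shows that it is a polynomial. Its degree is attained on a segment in any direction where its top homogeneous part is nonzero. $\square$

## 3. Problem Formulation

Consider the single-input system

$$\dot x=F(x)+Gu,\qquad x\in\mathbb R^n,\qquad F(0)=0. \tag{2}$$

**Assumption 1.** $F$ is polynomial with rational coefficients and does not depend on $x_n$. Its flow is defined for all times. $G$ is the last unit vector.

These restrictions only strengthen a negative result. They imply $[F,G]=0$, so the necessary conditions of Deka (2026) and of Katayama and Susuki (2026) hold.

**Definition 2.** A *library* of size $N$ on an open set $U\subseteq\mathbb R^n$ is a continuous map $\xi:U\to\mathbb R^N$. It is *exact* for the *linear* or the *bilinear* model if there are constant matrices $A,B$ such that, respectively,

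$$\dot\xi=A\xi+Bu\qquad\text{or}\qquad\dot\xi=A\xi+B\xi u \tag{3}$$

along every trajectory segment in $U$ with constant input. It is exact for the *unforced* model if $\dot\xi=A\xi$ along every such segment with $u=0$. A *decoder* is a map $\psi:\mathbb R^N\to\mathbb R^n$ with $\psi(\xi(x))=x$ on $U$.

A linear model becomes bilinear when the constant observable is appended. Both give an unforced model at $u=0$.

**Problem 1 (Finite-time structure learning).** Given (2), a type of model and a class of observables, determine in finite time whether an exact one-to-one library exists.

**Problem 2 (Size of the search space).** Given (2), compute a number $N_{\max}$ such that, if an exact one-to-one library exists, then one exists with at most $N_{\max}$ observables.

**Remark 1.** The equations of the plant are given in both problems. The obstruction found below is therefore not a lack of data or of excitation.

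## 4. Main Result

The construction has two layers. The first turns $\mathcal M$ into a question about polynomial first integrals. The second turns that question into one about Koopman libraries of arbitrary size.

### 4.1 Encoding a Computation in First Integrals

Let $\mathcal M$ have $k-1\ge1$ counters. Put $K=\{1,\dots,k\}$ and $w=(w_1,\dots,w_k)$. The variable $w_k$ will count steps.

**Lemma 2.** *There are sets $S_\alpha\subseteq K$, a matrix $M=(M_{\beta\alpha})$ over $\mathbb Z[c,w]$ and an integer vector $h$ with the following property. For each $c\in\mathbb N$, the system*

$$Mg=h,\qquad g_\alpha\in\mathbb R[w_i:i\in S_\alpha], \tag{4}$$

*is solvable if and only if $T(c)<\infty$. In that case it has a solution with rational coefficients, and every solution has a component of degree at least $T(c)$.*

**Proof.** Introduce unknowns $\phi_0,\phi_1,\phi_2\in\mathbb R[w_1]$, $\phi_3\in\mathbb R[w_2]$ and $\phi_4\in\mathbb R[w_1,w_2]$, subject to

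$$\phi_3=\phi_0+(w_2-w_1)\phi_1+(w_2-w_1)^2\phi_4,\qquad w_1\phi_1=c\,\phi_0,\qquad\phi_0=1+(w_1-1)\phi_2. \tag{5}$$

Evaluate the first equation and its $w_2$-derivative at $w_2=w_1$. This shows that $\phi_3$ is $\phi_0$ with its variable renamed, and that $\phi_1=\phi_0'$. The other two equations then give $\phi_0=w_1^c$. Conversely, by Taylor's formula, $\phi_0=w_1^c$ extends to a rational solution of (5).

Next introduce an unknown $g_q\in\mathbb R[w]$ for every label. For every test, introduce also $g_q^+\in\mathbb R[w]$ and an unknown $g_q^0$ that does not depend on $w_{i(q)}$. Let $\mathbf e_q$ be unit vectors indexed by the labels. Impose

$$g_q=g_q^0+w_{i(q)}g_q^+\quad\text{for every test }q, \tag{6}$$

$$\sum_qg_q\mathbf e_q=\phi_0\,\mathbf e_{\rm start}+w_k\Big(\sum_{\text{increments}}w_{i(q)}g_q\mathbf e_{q'}+\sum_{\text{tests}}\big(g_q^0\mathbf e_{q'}+g_q^+\mathbf e_{q''}\big)\Big). \tag{7}$$

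Equations (5)–(7) have the form (4).

Represent the configuration with label $q$ and counter values $j_1,\dots,j_{k-1}$ by $w_1^{j_1}\cdots w_{k-1}^{j_{k-1}}\mathbf e_q$. The decomposition (6) is unique. Hence the bracket in (7) is a linear function of $\sum_q g_q\mathbf e_q$ that commutes with multiplication by $w_k$. It sends a non-halting configuration to its successor and a halting one to zero.

By induction on $j$, the coefficient of $w_k^j$ in $\sum_q g_q\mathbf e_q$ must be the configuration after $j$ steps if $j\le T(c)$, and zero otherwise. The resulting series is a polynomial exactly when $T(c)<\infty$. It then solves the equations and has degree $T(c)$ in $w_k$. $\square$

The restrictions on the variables in (4) will be enforced by the following derivation. In the next lemma, $w$ denotes a single variable.

$$\Delta=r^7\partial_s-r^6\partial_w-2s\,\partial_a-3s^2\partial_b,\qquad\mathcal R=\ker\Delta\subset\mathbb Q[r,s,a,b,w]. \tag{8}$$

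**Lemma 3.**

1. *For every $j\in\mathbb N$ there is $\gamma_j\in\mathcal R$ with $\gamma_j|_{r=0}=sw^j$.*
2. *If a real polynomial $g$, possibly involving further variables, satisfies $\Delta g=0$, then $g|_{r=s=0}$ does not depend on $w$.*
3. *Regard $\mathcal R^{\otimes k}$ as a ring of polynomials in $k$ copies $(r_i,s_i,a_i,b_i,w_i)$ of the variables. Every element of it that vanishes at $r_1=\dots=r_k=0$ lies in $\sum_ir_i\mathcal R^{\otimes k}$.*

**Proof.** 1) Put $Z=2\partial_a+3s\partial_b$ and $\Delta_0=r^6\partial_s-r^5\partial_w-sZ$. Then $\Delta_0$ annihilates $r$ and

$$z_1=\frac sr+w,\qquad z_2=\frac{s^2}{r^2}+r^4a,\qquad z_3=\frac{s^3}{r^3}+r^3b.$$

Define

$$\delta=(s+rw)\partial_r+sw\,\partial_s-r^4a\,\partial_w-4wa\,\partial_a-3(wb+r^5a^2)\partial_b-\frac{b+2sa}{r}\,Z. \tag{9}$$

One has $\delta(s/r)=-s^2/r^2$, and direct substitution gives

$$\delta r=rz_1,\qquad\delta z_1=-z_2,\qquad\delta z_2=-2z_3,\qquad\delta z_3=-3z_2^2.$$

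These relations are modeled on those of the Weierstrass sigma, zeta and $\wp$ functions. They show that $R_j:=\delta^jr$ belongs to $\mathbb Q[r,z_1,z_2,z_3]$. Hence $\Delta_0R_j=0$.

Each $R_j$ is a polynomial in $r,s,a,b,w$. Indeed, suppose that $R_j$ is one. Then $sZR_j=r^5(r\partial_s-\partial_w)R_j$, so $r$ divides $ZR_j$. By (9), $R_{j+1}$ is a polynomial too.

On $a=b=0$, the derivation $\delta$ restricts to $(s+rw)\partial_r+sw\,\partial_s$. Induction gives $R_{j+1}|_{a=b=0}=rw^{j+1}+(j+1)sw^j$. Now set

$$\gamma_j=\frac{1}{j+1}R_{j+1}(r,s,ra,rb,w).$$

Then $\gamma_j|_{r=0}=sw^j$. By the chain rule, $(j+1)\Delta\gamma_j=r\,(\Delta_0R_{j+1})(r,s,ra,rb,w)=0$.

2) At $s=0$, the equation $\Delta g=0$ reads $r^6(r\partial_sg-\partial_wg)=0$. Cancel $r^6$ and set $r=0$.

3) Since $\Delta(rg)=r\Delta g$, the kernel of restriction to $r=0$ on $\mathcal R$ is $r\mathcal R$. Choose a vector space complement, $\mathcal R=V\oplus r\mathcal R$. Restriction is injective on $V$, and therefore on $V^{\otimes k}$. The claim follows from $\mathcal R^{\otimes k}=V^{\otimes k}+\sum_ir_i\mathcal R^{\otimes k}$. $\square$

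**Proposition 1.** *There are derivations $D_1,\dots,D_m$ in variables $\eta=(\eta',y_0)\in\mathbb R^{d-1}\times\mathbb R$, with coefficients in $\mathbb Q[c,\eta']$ and triangular in one common order, such that the following hold for each $c\in\mathbb N$.*

1. *If $T(c)<\infty$, all $D_j$ annihilate some polynomial $f$ with $f-y_0\in\mathbb Q[\eta']$.*
2. *If all $D_j$ annihilate a real polynomial $f$ that is not constant on the axis $\eta'=0$, then $T(c)<\deg f$.*

**Proof.** Take $k$ copies $\Delta_1,\dots,\Delta_k$ of (8). For $S\subseteq K$, put $s_S=\prod_{i\in S}s_i$. Let $\Lambda_S$ be the $\mathbb Q[c]$-linear map

$$\prod_{i\in S}w_i^{j_i}\longmapsto\prod_{i\in S}\gamma_{j_i}(r_i,s_i,a_i,b_i,w_i).$$

Thus $\Lambda_S(g)=s_Sg$ at $r=0$. Define

$$\hat M_{\beta\alpha}=\Lambda_K(M_{\beta\alpha})\,\Lambda_{K\setminus S_\alpha}(1),\qquad\hat h_\beta=\Lambda_K(h_\beta)\,\Lambda_K(1).$$

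For each $c\in\mathbb N$ these lie in $\mathcal R^{\otimes k}$, and

$$\hat M_{\beta\alpha}|_{r=0}=s_K\,s_{K\setminus S_\alpha}M_{\beta\alpha},\qquad\hat h_\beta|_{r=0}=s_K^2h_\beta. \tag{10}$$

Introduce a variable $y_\alpha$ for each column of $M$, a variable $y_{\beta i}$ for each row $\beta$ and each $i\in K$, and one further variable $y_0$. The derivations $D_j$ are the $\Delta_i$ together with

$$E_\beta=\sum_\alpha\hat M_{\beta\alpha}\partial_{y_\alpha}+\sum_ir_i\partial_{y_{\beta i}}+\hat h_\beta\partial_{y_0}.$$

They are triangular in the order $r,s,a,b,w,y$.

1) Let $g$ be a rational solution of (4), and put $\hat g_\alpha=\Lambda_{S_\alpha}(g_\alpha)$. By (10), $\hat h_\beta-\sum_\alpha\hat M_{\beta\alpha}\hat g_\alpha$ vanishes at $r=0$. By Lemma 3(3), it equals $\sum_ir_i\hat g_{\beta i}$ with $\hat g_{\beta i}\in\mathcal R^{\otimes k}$. Then all $\Delta_i$ and $E_\beta$ annihilate

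$$f=y_0-\sum_\alpha\hat g_\alpha y_\alpha-\sum_{\beta,i}\hat g_{\beta i}y_{\beta i}.$$

2) Translations in $y_0$ commute with the $D_j$. After translating and scaling, assume $\partial_{y_0}f(0)=1$. Let $\hat g_0$ and $\hat g_\alpha$ be the restrictions of $\partial_{y_0}f$ and $-\partial_{y_\alpha}f$ to the set where all $y$ variables vanish. Every $\Delta_i$ annihilates them. At $r=a=b=0$, the equation $E_\beta f=0$ gives

$$\sum_\alpha s_K\,s_{K\setminus S_\alpha}M_{\beta\alpha}\,\hat g_\alpha=s_K^2h_\beta\,\hat g_0. \tag{11}$$

Let $g_\alpha(w)$ be the coefficient of the monomial $s_{S_\alpha}$ in $\hat g_\alpha|_{r=a=b=0}$. If $i\notin S_\alpha$, this coefficient can be read from $\hat g_\alpha|_{r_i=s_i=0}$. By Lemma 3(2), it does not depend on $w_i$. The same lemma gives $\hat g_0|_{r=s=a=b=0}=1$.

The coefficient of $s_K^2$ in (11) now shows that $g$ solves (4). Since $\deg g_\alpha<\deg f$, Lemma 2 gives $T(c)<\deg f$. $\square$

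### 4.2 Two Plants and Their Exact Libraries

Both plants are uniform straight-line motion written in singular coordinates. The motion is

$$(\dot\tau,\dot\zeta)=\lambda^\mu\theta,\qquad\dot\lambda=0,\quad\dot\sigma=0,\quad\dot\theta=0,\quad\dot\omega=0. \tag{12}$$

Here $\tau,\lambda\in\mathbb R$, $\zeta\in\mathbb R^d$, $\sigma\in\mathbb R^m$, $\theta=(\theta_0,\dots,\theta_d)\in\mathbb R^{1+d}$ and $\omega\in\mathbb R^{2d}$. The integer $\mu$ is chosen below.

Let $\Gamma_\sigma$ be the time-one map of $\sum_j\sigma_jD_j$. This derivation remains triangular when $c$ and $\sigma$ are treated as variables. Hence $\Gamma_\sigma$ is polynomial in $c$, $\sigma$ and its argument. Its inverse is $\Gamma_{-\sigma}$, and it commutes with translations in the last coordinate. Put

$$\rho=1+\tau^2,\qquad\eta=\Gamma_{\sigma/\rho}(\zeta). \tag{13}$$

Let $J$ be the Jacobian of $\eta$ with respect to $(\tau,\zeta)$. After the substitution $\zeta=\Gamma_{-\sigma/\rho}(\eta)$, its entries lie in $\mathbb Q[c,\sigma,\tau,\eta',1/\rho]$. Fix $\nu\ge1$ such that both $\rho^\nu J$ and $\rho^\nu\Gamma_{\sigma/\rho}(\zeta)$ are polynomial. Define

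$$P(\tau)=\tau\sum_{j=0}^{3\nu-1}\binom{2j}{j}\Big(\frac\rho4\Big)^j.$$

The sum is a truncation of $(1-\rho)^{-1/2}$, and $\tau^2=\rho-1$. Therefore

$$\rho^{3\nu}\ \text{ divides }\ 1+P^2. \tag{14}$$

Finally, put

$$v=\theta/\rho^\nu,\qquad p=(v,\eta')\in\mathbb R^{2d},\qquad\tilde p=P(\tau)\,p+\rho^{2\nu}\omega. \tag{15}$$

The map $(\sigma,\tau,\theta,\omega,\zeta)\mapsto(\sigma,\tau,v,\tilde p,\eta)$ is a global diffeomorphism.

Let $Y=\theta\cdot\partial_{(\tau,\zeta)}$ and $\ell=Y\rho/\rho=2\tau\rho^{\nu-1}v_0$. In the new coordinates, $Y\sigma=0$ and

$$Y\tau=\rho^\nu v_0,\qquad Y\eta=\rho^\nu Jv,\qquad Yv=-\nu\ell v,\qquad Y\tilde p=Y(Pp)+2\nu\ell\,(\tilde p-Pp). \tag{16}$$

All these expressions are polynomial, and none involves $y_0$. Choose $\mu$ larger than their degrees in $(\sigma,\tau)$.

The plants have drift $F_c=\lambda^\mu Y$ and input field $G=\partial_{y_0}$. Their state coordinates are

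$$\begin{aligned}\Sigma_c:&\quad x=(\lambda,\ \lambda\sigma,\ \lambda\tau,\ v,\ \tilde p,\ \eta),\\ \Sigma_c':&\quad x=(\lambda,\ \lambda\sigma,\ \tau,\ v,\ \eta).\end{aligned} \tag{17}$$

The second plant omits $\omega$ and $\tilde p$, and does not rescale $\tau$.

By the choice of $\mu$, in both cases $F_c$ extends from $\lambda\ne0$ to a polynomial vector field on the whole state space, with coefficients in $\mathbb Q[c]$. The extension vanishes on $\lambda=0$. On $\lambda\ne0$ it is conjugate to (12). Its flow is therefore complete, and Assumption 1 holds. The state dimension does not depend on $c$, and the degree is bounded independently of $c$.

Call a function *tame* if, on $\lambda\neq0$, it is a polynomial in the variables of (12).

**Lemma 4.** *For either plant, let $H$ be a vector of polynomials in the state that are tame, of degree at most $l$ in $(\tau,\zeta)$. Then*

$$\xi=(H,L_FH,\dots,L_F^lH)$$

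*is exact on $\mathbb R^n$ for the unforced model. It is exact for the linear model if $L_GH$ is constant. It is exact for the bilinear model if $L_GH=B_1H$ for a constant matrix $B_1$.*

**Proof.** By (12), $L_F^{l+1}H=0$ on $\lambda\ne0$. This is a polynomial identity, so it holds everywhere. The other claims follow from $L_GL_F^jH=L_F^jL_GH$. $\square$

The next lemma constrains every exact library. Define a family of equilibria by

$$\iota(\tau,\eta)=\begin{cases}\big(0,\,0,\,0,\,0,\ P(\tau)(0,\eta'),\ \eta\big)&\text{for }\Sigma_c,\\ (0,\,0,\,\tau,\,0,\,\eta)&\text{for }\Sigma_c'.\end{cases} \tag{18}$$

**Lemma 5.** *For either plant, let $\xi$ be a continuous library of size $N$ that is exact for the unforced model on a neighborhood $U$ of the origin. Then $\xi\circ\iota$ agrees near zero with a polynomial map $Q(\tau,\eta)$ of degree less than $N$, and*

$$D_jQ(\mathrm i,\eta)=0,\qquad j=1,\dots,m. \tag{19}$$

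**Proof.** Let $\Pi$ be the projection onto $\ker A^N$ along the range of $A^N$. It commutes with $A$. Along every unforced trajectory segment in $U$, the function $\Pi\xi$ is thus a polynomial in time of degree less than $N$. At an equilibrium, $A\xi=0$. Hence $\Pi\xi=\xi$ on $U\cap\{\lambda=0\}$.

Choose an open box $W$ about zero with $\iota(W)\subset U$, and put

$$\Theta_\sigma(\tau,\zeta)=\big(\tau,\Gamma_{\sigma/\rho}(\zeta)\big).$$

Fix $\sigma$ and a segment

$$z(t)=(\tau^0,\zeta^0)+t\theta^*,\qquad0\le t\le1,$$

contained in $\Theta_\sigma^{-1}(W)$. For $\kappa>0$, take the solution of (12) that starts at $z(0)$ with this $\sigma$ and with

$$\lambda=\kappa,\qquad\theta=\kappa\theta^*,\qquad\omega=0.$$

It reaches $z(t)$ at time $t/\kappa^{\mu+1}$. Let $x_\kappa(t)$ be the state of the plant at that time. By (13), (15) and (17),

$$x_\kappa(t)\longrightarrow\iota\big(\Theta_\sigma(z(t))\big)\quad\text{as }\kappa\to0,\text{ uniformly in }t.$$

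For small $\kappa$ the curve $x_\kappa$ therefore lies in $U$, and $\Pi\xi(x_\kappa(t))$ is a polynomial in $t$ of degree less than $N$. Pointwise limits preserve this property. By continuity of $\xi$, the map $\xi\circ\iota\circ\Theta_\sigma$ is a polynomial of degree less than $N$ on every segment in $\Theta_\sigma^{-1}(W)$.

Since $\Theta_0$ is the identity, Lemma 1 gives the polynomial $Q$ on $W$. For all small $\sigma$, one smaller box lies in $\Theta_\sigma^{-1}(W)$. By Lemma 1, the rational function $Q\circ\Theta_\sigma$ agrees on that box with a polynomial in $(\tau,\zeta)$, so it is a polynomial. By (1),

$$Q\circ\Theta_\sigma=Q+\frac1\rho\sum_j\sigma_jD_jQ+\text{terms of higher degree in }\sigma.$$

The sum is finite, so each coefficient in $\sigma$ is a linear combination of finitely many values of the left side at small $\sigma$. Hence $D_jQ/\rho$ is a polynomial. Since $\rho(\mathrm i)=0$, this proves (19). $\square$

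### 4.3 Libraries with a Continuous Decoder

**Theorem 1.** *For the plant $\Sigma_c$, with $c\in\mathbb N$, the following are equivalent.*

1. *The machine $\mathcal M$ halts on $c$.*
2. *There is a polynomial library that is exact on $\mathbb R^n$ for the linear model and has a continuous decoder.*
3. *On some neighborhood of the origin, there is a continuous one-to-one library that is exact for the unforced model.*

*Moreover, every library as in 3) has size $N>T(c)$.*

**Proof.** Assume 1), and take $f$ from Proposition 1(1). By (1), $f(\eta)=f(\zeta)$, so $f$ is tame.

Put $X=(p,\tilde p)$. By the choice of $\nu$ and by (15), $\rho^\nu X$ is tame. Moreover,

$$\|X\|^2=(1+P^2)\|p\|^2+2P\rho^{2\nu}p^\top\omega+\rho^{4\nu}\|\omega\|^2.$$

By (14), each term is $\rho^\nu$ times a tame function. Hence $\|X\|^2X$ is tame, and so is

$$H=\big(\lambda,\ \lambda\sigma,\ \lambda\tau,\ \|X\|^2X,\ f\big).$$

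The map $H$ is polynomial in the state, and $L_GH$ is the last unit vector. Lemma 4 extends $H$ to an exact library for the linear model.

The map $X\mapsto\|X\|^2X$ is a homeomorphism, and $f-y_0$ is a function of $X$. Thus $H$ is a homeomorphism of $\mathbb R^n$, and $H^{-1}$ supplies a continuous decoder. This proves 2).

Statement 2) implies 3) by taking $u=0$.

Assume 3), and let $Q$ be given by Lemma 5. By (18), the point $\iota(\tau,0,y_0)=y_0G$ does not depend on $\tau$. Hence the polynomial $Q(\tau,0,y_0)$ does not depend on $\tau$, and

$$Q(\mathrm i,0,y_0)=\xi(y_0G)\quad\text{for small }y_0.$$

Since $\xi$ is one-to-one, some component $f$ of $\operatorname{Re}Q(\mathrm i,\cdot)$ is not constant on the axis $\eta'=0$. The $D_j$ have real coefficients, so by (19) they annihilate $f$. Proposition 1(2) gives

$$T(c)<\deg f<N.$$

This proves 1) and the size bound. $\square$

**Remark 2.** Some degeneracy of the equilibrium is unavoidable. At a hyperbolic equilibrium, statement 3) always holds with $N=n$, by the Hartman–Grobman theorem.

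### 4.4 Libraries with a Smooth Decoder

The decoder in Theorem 1 involves a cube root. For the linear model, the second plant avoids it.

**Theorem 2.** *For every $c\in\mathbb N$, the plant $\Sigma_c'$ has a polynomial library, of size independent of $c$, that is exact on $\mathbb R^n$ for the bilinear model and has a smooth rational decoder. Furthermore, the following are equivalent.*

1. *The machine $\mathcal M$ halts on $c$.*
2. *There is a polynomial library that is exact on $\mathbb R^n$ for the linear model and has a smooth rational decoder.*
3. *On some neighborhood of the origin, there is a continuous library, not necessarily one-to-one, that is exact for the linear model with $B\ne0$.*

*Every library as in 3) has size $N>T(c)$.*

**Proof.** The vector

$$H=(\lambda,\ \lambda\sigma,\ \tau,\ \rho^\nu v,\ \rho^\nu\eta',\ \rho^\nu y_0,\ \rho^\nu)$$

is polynomial in the state and tame, with degree bounded independently of $c$. The only nonzero entry of $L_GH$ is $\rho^\nu$, which is an entry of $H$. Lemma 4 gives the bilinear model. The state is recovered by division by $(1+\tau^2)^\nu$.

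Assume 1). Replace the last two entries of $H$ by the polynomial $f$ of Proposition 1(1). Then $L_GH$ is constant, and Lemma 4 gives a linear model. The decoder recovers $\eta'$ as before, and then recovers $y_0$ from $f$. This proves 2).

Now let $\xi$ be any library that is exact for the linear model near the origin. On $\lambda=0$ one has $F_c=0$ and $A\xi=0$. A constant input moves a point $x$ of this hyperplane along $x+tuG$, which stays in the hyperplane. Hence, near the origin,

$$\xi(x+tuG)=\xi(x)+tuB\qquad\text{on }\lambda=0. \tag{20}$$

In particular, a one-to-one library has $B\ne0$. Thus 2) implies 3).

Assume 3). By (20), the polynomial of Lemma 5 satisfies $\partial_{y_0}Q=B$ identically, and so also at $\tau=\mathrm i$. Some component of $\operatorname{Re}Q(\mathrm i,\cdot)$ is therefore not constant on the axis. By (19) and Proposition 1(2), $T(c)<N$. $\square$

**Remark 3.** Statement 3) of each theorem may be replaced by its sampled-data version, with any fixed sampling period and inputs held constant between samples. In Lemma 5, let $\Pi$ project onto the generalized eigenspace of the transition matrix for the eigenvalue $1$. The samples of $\Pi\xi(x_\kappa)$ then lie on a polynomial of degree less than $N$. As $\kappa\to0$, the sampling points become dense in the segment, and interpolation at $N$ nodes with distinct limits gives the same conclusion. Equation (20) holds with $B$ divided by the sampling period.

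### 4.5 Meta Learner

A *meta-learner* is an algorithm that may order experiments on the plant. Each experiment has a rational initial state and a piecewise constant input with rational values and switching times. The learner may read the state at rational times to any requested accuracy. It may also read the coefficients of the plant.

Fix any class $\mathcal C$ of continuous observables that contains the polynomials. Fix also a domain convention: the whole space, a given open neighborhood of the origin, or a neighborhood of the learner's choice.

**Theorem 3.** *Consider exact one-to-one libraries from $\mathcal C$ for any one of the unforced, linear and bilinear models. The following hold already for plants satisfying Assumption 1, of one fixed dimension and of bounded degree.*

1. *No meta-learner solves Problem 1.*
2. *No algorithm solves Problem 2.*
3. *No computable function of the plant bounds the least degree of an exact one-to-one polynomial library, over the plants that have one.*

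*For the linear model, the same statements hold if the library must be a $C^r$ embedding, $1\le r\le\infty$, even when an exact bilinear model is supplied.*

**Proof.** 1) Under each convention, existence of the required library for $\Sigma_c$ follows from statement 2) of Theorem 1 and implies statement 3). It is therefore equivalent to $T(c)<\infty$. The coefficients of $\Sigma_c$, and the outcome of every experiment to any accuracy, are computable from $c$. A meta-learner that solved Problem 1 would thus decide the halting problem.

2) A computable $N_{\max}$ would bound every finite value of $T(c)$, by Theorem 1.

3) The components of a polynomial library of degree at most $l$ span a space of dimension at most $\binom{n+l}{n}$. A basis of this span is again an exact one-to-one library. A computable degree bound would therefore bound the finite values of $T(c)$ too.

For the last assertion, apply the same arguments to $\Sigma_c'$ and Theorem 2. A polynomial library with a smooth decoder is a smooth embedding, and the bilinear model of Theorem 2 is computable from $c$. $\square$

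**Remark 4.** For polynomial libraries on $\mathbb R^n$, the problem is exactly as hard as the halting problem. For each size and degree, existence is a first-order statement over the reals, and so it is decidable (Tarski, 1951). Enlarging the dictionary therefore succeeds whenever success is possible. What cannot be supplied is a rule for giving up.

## 5. Examples

Two small examples, both checkable by hand, illustrate the two layers.

**Example 1.** Section 4.2 applies to any jointly triangular derivations whose coefficients do not involve $y_0$. Take the single derivation $D=c\,\partial_y+\partial_{y_0}$. For the second plant, $\nu=\mu=2$ suffices, because $\tau$ is not rescaled. With $\varepsilon=\lambda\sigma$ and $v=(v_0,v_1,v_2)$, it is the eight-state system

$$\begin{aligned}&\dot\lambda=\dot\varepsilon=0,\qquad\dot\tau=\lambda^2\rho^2v_0,\qquad\dot v=-4\lambda^2\tau\rho\,v_0v,\\&\dot y=\lambda^2\rho^2v_1-2c\lambda\varepsilon\tau v_0,\qquad\dot y_0=\lambda^2\rho^2v_2-2\lambda\varepsilon\tau v_0+u.\end{aligned}$$

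For $c\ne0$, the observables $\xi_1=y_0-y/c$ and $\xi_2=\lambda^2\rho^2(v_2-v_1/c)$ satisfy

$$\dot\xi_1=\xi_2+u,\qquad\dot\xi_2=0.$$

For $c=0$, one has $D=\partial_{y_0}$. By (19) and (20), every continuous exact linear model near the origin then has $B=0$, whatever its size.

**Example 2.** Consider a machine with one test $q$, which halts when its counter is zero and otherwise decrements it and repeats. Equations (6) and (7) become

$$g_q=g_q^0(w_2)+w_1g_q^+,\qquad g_q=w_1^c+w_2g_q^+,\qquad g_{\rm halt}=w_2g_q^0.$$

The solution $g_q=\sum_{j=0}^cw_1^{c-j}w_2^j$, $g_{\rm halt}=w_2^{c+1}$ lists the whole computation. Proposition 1 writes this list into an observable by means of the polynomials $\gamma_j$. The first three are

$$\gamma_0=s+rw,\qquad\gamma_1=sw+\tfrac12(rw^2-r^6a),\qquad\gamma_2=sw^2+\tfrac13rw^3-r^5a(s+rw)+\tfrac23r^5b.$$

## 6. Conclusion

The existence of an exact one-to-one Koopman library is undecidable for polynomial systems of a fixed dimension and bounded degree, and the least size of such a library has no computable bound. This holds for unforced, linear and bilinear models, locally at the origin and globally, with observables of any regularity from polynomial to continuous. For linear models it also holds with a smooth decoder, and the least dimension of a linear model is not computably bounded even when a bilinear model of fixed dimension is known. A finite-time guarantee for joint learning of structure and parameters must therefore restrict the plants, be relative to a prescribed dictionary, or allow approximation error. The proofs do not settle the case of a linear decoder, or that of a smooth decoder for unforced and bilinear models.

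## References

J. Becker. A counterexample to Artin approximation with respect to subrings. *Mathematische Annalen*, 230:195–196, 1977.

M.-A. Belabbas and X. Chen. A sufficient condition for the super-linearization of polynomial systems. *Systems & Control Letters*, 179, 2023.

S. L. Brunton, B. W. Brunton, J. L. Proctor, and J. N. Kutz. Koopman invariant subspaces and finite linear representations of nonlinear dynamical systems for control. *PLoS ONE*, 11(2):e0150171, 2016.

D. Daigle and G. Freudenburg. A counterexample to Hilbert's fourteenth problem in dimension 5. *Journal of Algebra*, 221:528–535, 1999.

S. A. Deka. Differential geometric conditions for Koopman linearizability of control-affine systems. arXiv:2606.13577, 2026.

J. Denef and L. Lipshitz. Power series solutions of algebraic differential equations. *Mathematische Annalen*, 267:213–238, 1984.

D. S. Graça, M. L. Campagnolo, and J. Buescu. Computability with polynomial differential equations. *Advances in Applied Mathematics*, 40:330–349, 2008.

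M. Haseli and J. Cortés. Learning Koopman eigenfunctions and invariant subspaces from data: Symmetric subspace decomposition. *IEEE Transactions on Automatic Control*, 67(7), 2022.

J. Heeg and K. Worthmann. Limitations of LTI Koopman modeling for nonlinear control systems. arXiv:2604.25290, 2026.

N. Katayama and Y. Susuki. On Lie-algebraic conditions for finite-dimensional Koopman bilinear embeddings of control-affine systems. arXiv:2611.20438, 2026.

M. Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058, 2026.

M. Korda and I. Mezić. Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control. *Automatica*, 93:149–160, 2018.

M. D. Kvalheim and P. Arathoon. Linearizability of flows by embeddings. arXiv:2305.18288, 2023.

Q. Li, F. Dietrich, E. M. Bollt, and I. G. Kevrekidis. Extended dynamic mode decomposition with dictionary learning: A data-driven adaptive spectral decomposition of the Koopman operator. *Chaos*, 27(10):103111, 2017.

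Z. Liu, N. Ozay, and E. D. Sontag. Properties of immersions for systems with multiple limit sets with implications to learning Koopman embeddings. *Automatica*, 176, 2025.

E. W. Mayr and A. R. Meyer. The complexity of the word problems for commutative semigroups and polynomial ideals. *Advances in Mathematics*, 46:305–329, 1982.

M. Mazouchi, S. Nageshrao, and H. Modares. Finite-time Koopman identifier: A unified batch-online learning framework for joint learning of Koopman structure and parameters. arXiv:2105.05903, 2021.

M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

P. Roberts. An infinitely generated symbolic blow-up in a power series ring and a new counterexample to Hilbert's fourteenth problem. *Journal of Algebra*, 132:461–473, 1990.

X. Shang, M. Haseli, J. Cortés, and Y. Zheng. On the existence of Koopman linear embeddings for controlled nonlinear systems. arXiv:2602.14537, 2026.

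J. C. Shepherdson and H. E. Sturgis. Computability of recursive functions. *Journal of the ACM*, 10:217–255, 1963.

I. O. Shevchenko, J. Liu, and X. Liu. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434, 2026.

A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

M. O. Williams, I. G. Kevrekidis, and C. W. Rowley. A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition. *Journal of Nonlinear Science*, 25(6):1307–1346, 2015.
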